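\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,cite}

\newcommand{\qed}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Wd}{\mathbb{W}_{\mathrm{dare}}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\trace}[1]{\mathrm{Tr}\{#1\}}
\newcommand{\diag}[1]{\mathrm{diag}\{#1\}}

\newtheorem{assum}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{\bf Universality and hardness of tuning symmetric weights in unconstrained multi-input MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the optimisation problem that arises when the weights of a model predictive controller (MPC) are retuned to make up for model error. We consider unconstrained linear state-feedback MPC with full symmetric terminal, state and input weights, judged by the stationary output variance under white disturbances. The model is any one with an invertible state matrix and a regular minimum-variance problem, and the plant differs from it only by a constant actuator error. We first show that, to leading order, the loss left after optimal tuning is a weighted distance from the error to the matrices with real non-negative spectrum. We then prove a universality theorem. Given a continuous non-negative function on a cube and an accuracy, every such model with sufficiently many inputs admits an arbitrarily small actuator error for which that function is, up to scale and to that accuracy, a partial minimum of the tuning loss. Consequently, the number of spurious basins can be exponential in the number of inputs. For every efficiently computable and polynomially conditioned family of such models with a growing number of inputs, the optimal loss is NP-hard to approximate within any polynomial factor. In contrast, a positive definite stage cost with a state--input cross term and Riccati terminal weight leaves no spurious stationary points.
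\end{abstract}

\section{Introduction}
Symmetric weighting matrices are the main design parameters of linear quadratic regulators (LQR) and model predictive controllers (MPC). The model inside such a controller is never exact, so the weights are adjusted until the closed-loop response of the real plant is satisfactory. This calibration is widely regarded as difficult. The question addressed here is whether the difficulty belongs to the problem, or only to the methods that have been applied to it.

Available methods include tuning guidelines \cite{garriga}, Bayesian optimisation \cite{marco}, controller matching \cite{dicairano,zanon}, and differentiation through the controller \cite{zuliani}. Maass et al.\ \cite{maass} proposed a zeroth-order random search over full symmetric weights and tested it on a diesel engine. For convex costs they reach accuracy $\epsilon$ in a number of iterations that is polynomial in the dimension and in $1/\epsilon$. For non-convex costs they bound only a measure of stationarity. Their analysis treats the cost as a black box, which leaves open whether the costs that actually occur in MPC tuning have enough structure for a global guarantee.

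There are reasons to expect such structure. As a function of the feedback gain, the LQR cost is non-convex but has no spurious stationary points \cite{fazel}, and full-order LQG control has no spurious local minima \cite{zhengtang}. Moreover, the inverse problem of finding weights that produce a given gain exactly \cite{kalman,jameson} is a semidefinite feasibility problem \cite{boyd}. The known negative results concern controllers with restricted information or shared parameters. Static output feedback is NP-hard \cite{blondel,ahmadi}, decentralised stabilising gains can form exponentially many connected components \cite{feng}, and gain-scheduled LQR can have spurious minima \cite{shakeri}. In these works the plant is built for the purpose. Likewise, the universality results of \cite{bolte} for bilevel programs use purpose-built lower-level problems. Fitting an LQR gain to data has been treated heuristically \cite{palan}. To our knowledge, no hardness result is available for choosing the weights of a centralised state-feedback controller.

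We show that weight tuning is hard, and that no special model is needed. Take any model that has many inputs and satisfies a standard regularity assumption. An arbitrarily small error in its actuator gains can make the tuning landscape reproduce a prescribed function. Following the usage for realisation spaces \cite{mnev}, we call this property universality. Its source is the symmetry of the weights, which forces a certain linear image of the gain to have real eigenvalues. That condition is classical \cite{jameson}. The new step is to encode arbitrary landscapes in the distance to the set that it defines.

The contributions are the following. All of them concern unconstrained linear MPC and the stationary output variance, under Assumption \ref{assu:model} below.
\begin{enumerate}
\item We determine, to leading order, the best performance that tuning can attain after a small actuator error (Theorem \ref{theo:limit}).
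\item We prove universality of the tuning landscape for every model with sufficiently many inputs, with polynomial bounds for piecewise quadratic targets (Theorem \ref{theo:main} and Corollary \ref{coro:continuous}).
\item We deduce that there can be exponentially many spurious basins, and that tuning is NP-hard to approximate on every efficiently computable, polynomially conditioned family of models with a growing number of inputs (Corollaries \ref{coro:basins} and \ref{coro:hard}). Unless $\mathrm{NP}=\mathrm{RP}$, this excludes a global guarantee that is polynomial in the dimension and in $1/\epsilon$, even for algorithms that know the plant.
\item We locate the difficulty in the absence of a state--input cross term. Once that term is tuned as well, with a Riccati terminal weight, known arguments show that every stationary point is optimal (Proposition \ref{prop:cross}).
\end{enumerate}

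\emph{Organisation:} Section \ref{sec:setup} formulates the tuning problem. Section \ref{sec:landscape} describes its landscape, and Section \ref{sec:application} gives the consequences for tuning algorithms. Section \ref{sec:conclusion} discusses the scope of the results. The two theorems are proved in the appendices.

\emph{Notation:} The symmetric positive semidefinite and positive definite $n\times n$ matrices are denoted by $\S^n_+$ and $\S^n_{++}$. We write $|\cdot|$ for the Euclidean norm, $|x|_P^2\triangleq x^\top Px$, and $\norm{\cdot}$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms. The coordinate vectors are $\e_i$. A matrix is Schur if its eigenvalues lie in the open unit disc. The closed set of real $m\times m$ matrices whose eigenvalues are all real and non-negative is denoted by $\calN$.

\section{Optimisation framework}\label{sec:setup}
The controller uses a model $(A,B)$ with $n$ states and $m$ inputs, a horizon $H\geq1$, and weights
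\[
X=(P,Q,R)\in\W\triangleq\S^n_+\times\S^n_+\times\S^m_{++}.
\]
At each step it minimises $|x_H|_P^2+\sum_{i=0}^{H-1}(|x_i|_Q^2+|u_i|_R^2)$ subject to $x_{i+1}=Ax_i+Bu_i$, starting from the measured state, and applies the first input. This gives $u=-K(X)x$ with
\begin{align}\label{eq:gain}
K(X)=(R+B^\top P_1B)^{-1}B^\top P_1A,
\end{align}
where $P_1\in\S^n_+$ is obtained from $P$ by $H-1$ applications of the Riccati map
\begin{align}\label{eq:riccati}
P\mapsto Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA.
\end{align}
Let $\Wd\subset\W$ consist of the weights for which $Q\succ0$ and $P$ is a fixed point of \eqref{eq:riccati}. For these weights, $K(X)$ is the LQR gain for every horizon. Both a free terminal weight and a Riccati terminal weight are used in \cite{maass}, and our results cover both.

The plant is
\begin{align}\label{eq:plant}
x_{k+1}=Ax_k+BTu_k+w_k,\qquad y_k=Cx_k,
\end{align}
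where the $w_k$ are i.i.d.\ with zero mean and covariance $\Omega$, and $y_k$ is the tracking error. The invertible matrix $T\in\R^{m\times m}$ describes errors in the gains and couplings of the actuators, and $T=I$ means that the model is exact. The tuning problem is
\begin{align}\label{eq:problem}
\inf_{X\in\W}f_T(X),\qquad f_T(X)\triangleq\lim_{k\to\infty}\mathbb{E}\{|y_k|^2\},
\end{align}
with $f_T(X)\triangleq\infty$ if $A-BTK(X)$ is not Schur. This is the stationary counterpart of the mean-square tracking error used in \cite{maass}.

\begin{assum}\label{assu:model}
\hspace{0cm}
\begin{enumerate}[(a)]
\item The matrix $A$ is invertible and $\Omega\succ0$.
\item The minimum-variance problem of the model is regular. That is, there is $P_0\in\S^n_+$ with $\Gamma\triangleq B^\top P_0B\succ0$ such that, for $K_0\triangleq\Gamma^{-1}B^\top P_0A$, the matrix $A_0\triangleq A-BK_0$ is Schur and
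\[
P_0=C^\top C+A^\top P_0A-K_0^\top\Gamma K_0.
\]
\end{enumerate}
\end{assum}

Sampling a continuous-time model without delays always gives an invertible $A$. Condition (b) holds for stabilisable, left-invertible models without invariant zeros on the unit circle \cite{saberi}, and it requires at least as many outputs as inputs. If $CB$ is invertible and the model is minimum phase, then $P_0=C^\top C$. A simple example is $m$ decoupled first-order lags, $A=I/2$ and $B=C=\Omega=I$.

\section{Landscape of the tuning cost}\label{sec:landscape}
Assumption \ref{assu:model} is in force throughout. Define
\[
Z\triangleq A^{-1}B,\qquad \Psi\triangleq\sum_{k\geq0}(A_0^k)^\top A_0^k,\qquad f_0\triangleq\trace{P_0\Omega},
\]
and note that $K_0Z=I$. We measure the conditioning of the model by the least integer $\kappa\geq\max\{2,n\}$ that bounds the norms of $A^{\pm1}$, $B$, $P_0$, $K_0$, $\Gamma^{\pm1}$, $\Omega^{\pm1}$ and $\Psi$.

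For $E\in\R^{m\times n}$ let $A_E\triangleq A_0-BE$. If $A_E$ is Schur, let $\Sigma_E$ solve $\Sigma_E=A_E\Sigma_EA_E^\top+\Omega$. Put
\[
\calE(E)\triangleq\trace{\Gamma E\Sigma_EE^\top}^{1/2},\qquad
\norm{E}_0\triangleq\trace{\Gamma E\Sigma_0E^\top}^{1/2},
\]
with $\calE(E)\triangleq\infty$ if $A_E$ is not Schur. The first lemma collects elementary facts.

\begin{lemma}\label{lem:basic}
\hspace{0cm}
\begin{enumerate}[(I)]
\item $f_T(X)=f_0+\calE(TK(X)-K_0)^2$.
\item $\calE(E)\geq\norm{E}_F/\kappa$ and $\norm{E}_F/\kappa\leq\norm{E}_0\leq\kappa^2\norm{E}_F$.
\item If $t\triangleq\kappa^8\norm{E}\leq1/2$, then $(1-t)\norm{E}_0\leq\calE(E)\leq(1+t)\norm{E}_0$.
\item For every $X\in\W$, the eigenvalues of $K(X)Z$ are real and lie in $[0,1)$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Completing the square gives $|Cx|^2=|x|_{P_0}^2-|Ax+Bv|_{P_0}^2+|v+K_0x|_\Gamma^2$. Setting $v=-TK(X)x$ and taking stationary expectations proves (I).

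Part (II) follows from $\Gamma\succeq I/\kappa$, $\Sigma_E\succeq\Omega\succeq I/\kappa$, and $\norm{\Sigma_0}\leq\trace{\Psi\Omega}\leq\kappa^3$.

For (III), write $\Sigma_0-A_E\Sigma_0A_E^\top=\Omega+\Xi$. Since $\norm{A_0}^2\leq\norm{\Psi}\leq\kappa$,
\[
\norm{\Xi}\leq\norm{\Sigma_0}\norm{BE}(2\norm{A_0}+\norm{BE})\leq\kappa^6\norm{E}\leq t/\kappa.
\]
Hence $(1-t)\Omega\preceq\Omega+\Xi\preceq(1+t)\Omega$. By Lyapunov's theorem $A_E$ is Schur, and summing the Lyapunov series gives $(1-t)\Sigma_E\preceq\Sigma_0\preceq(1+t)\Sigma_E$. This implies (III) because $t\leq1/2$.

Finally, \eqref{eq:gain} gives $K(X)Z=(R+S)^{-1}S$ with $S=B^\top P_1B\succeq0$. This matrix is similar to $(R+S)^{-1/2}S(R+S)^{-1/2}$, which proves (IV).\qed

\medskip
The identity in (I) holds for any gain. Thus the best state feedback for the plant is $T^{-1}K_0$, and its cost is $f_0$ whatever $T$ is. We call
\[
\ell_T(X)\triangleq\sqrt{f_T(X)-f_0}
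\]
the \emph{loss} of the weights $X$. Part (IV) is the discrete-time form of the condition in \cite{jameson}. It shows that the best gain need not be produced by any weights.

\subsection{Attainable performance}
Our first result says that (IV) is the only obstruction at leading order.

\begin{theo}\label{theo:limit}
Suppose Assumption \ref{assu:model} holds. Let $M\in\R^{m\times m}$, $T_\eta\triangleq(I-\eta M)^{-1}$ and $\Theta\triangleq(Z^\top\Sigma_0^{-1}Z)^{-1}$. Then, for every horizon,
\begin{align}\label{eq:limit}
\lim_{\eta\downarrow0}\ \frac{1}{\eta^2}\inf_{X\in\W}\ell_{T_\eta}(X)^2=\min_{N\in\calN}\trace{\Gamma(N-M)\Theta(N-M)^\top}.
\end{align}
The same holds with $\Wd$ in place of $\W$.
\end{theo}
\emph{Proof:} This is given in Appendix \ref{app:limit}.\qed

\medskip
Tuning therefore removes the leading-order loss exactly when $M$ has real non-negative spectrum. If $M$ has independent standard normal entries, this has probability at most $2^{-m(m-1)/4}$, which is the probability of a real spectrum \cite{edelman}.

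As an example, take $m=2$ and $\Gamma=\Theta=I$, and let the actuators be slightly rotated, so that $M=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The matrix $\left[\begin{smallmatrix}t+a&b+c\\b-c&t-a\end{smallmatrix}\right]$ has real spectrum if and only if $a^2+b^2\geq c^2$. The minimum in \eqref{eq:limit} is then $1$, and it is attained on the whole circle $t=0$, $c=1/2$, $a^2+b^2=1/4$. Non-convexity is thus present with two inputs and an arbitrarily small error.

\subsection{Universality}
With more inputs, the landscape can be prescribed. We use target functions of the form
\begin{align}\label{eq:phi}
\phi(s)=\max_{1\leq k\leq q}\psi_k(s)-\alpha|s|^2,\qquad s\in\R^d,
\end{align}
where the $\psi_k$ are affine and $\alpha\geq0$. The next theorem is the main result of the paper.

\begin{theo}\label{theo:main}
Suppose Assumption \ref{assu:model} holds, and fix any horizon. Let $\phi$ be of the form \eqref{eq:phi} and non-negative on $[-1,1]^d$, let $m\geq8d+2q+2$, and let $\epsilon,\delta\in(0,1]$. Then there are an invertible $T$ with $\norm{T-I}\leq\delta$, a scale $\sigma\in(0,1]$, and continuous maps
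\[
\xi:\W\to[-1,1]^d,\qquad\chi:[-1,1]^d\to\Wd,\qquad\xi(\chi(s))=s,
\]
with the following properties.
\begin{enumerate}[(a)]
\item $\ell_T(X)\geq\sigma\,(\phi(\xi(X))-\epsilon)$ for every $X\in\W$.
\item $\ell_T(\chi(s))\leq\sigma\,(\phi(s)+\epsilon)$ for every $s\in[-1,1]^d$.
\item Let the integer $\Lambda$ bound $\kappa$, $1/\epsilon$, $1/\delta$, $\alpha$ and the absolute values of the coefficients of the $\psi_k$. The construction can be made so that $1/\sigma$, and the norms of the three matrices in $\chi(s)$ and of their inverses, are at most $\Lambda^c$ for a universal constant $c$. If $A,B,\Omega,P_0$ and $\phi$ are rational, then $T$ and $\sigma^2$ are rational and computable in time polynomial in $\log\Lambda$ and the bit size of these data.
\end{enumerate}
\end{theo}
\emph{Proof:} This is given in Appendix \ref{app:main}.\qed

\medskip
Together, (a) and (b) say that $\phi$ is a partial minimum of the loss:
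\begin{align}\label{eq:partial}
\Big|\,\frac1\sigma\inf\{\ell_T(X):\xi(X)=s\}-\phi(s)\Big|\leq\epsilon\qquad\text{for all }s\in[-1,1]^d.
\end{align}
The infimum may be taken over $\W$ or over $\Wd$. The map $\xi$ is simple: it is an affine function of the gain $K(X)$, clipped to the cube. If no bound on $m$ is required, the form \eqref{eq:phi} is no restriction.

\begin{coro}\label{coro:continuous}
Let $\phi:[-1,1]^d\to[0,\infty)$ be continuous and $\epsilon\in(0,1]$. There is $m_0=m_0(\phi,\epsilon)$ such that, for every model satisfying Assumption \ref{assu:model} with $m\geq m_0$ and every $\delta\in(0,1]$, the conclusions of Theorem \ref{theo:main} other than (c) hold.
\end{coro}
\emph{Proof:} By uniform continuity, there is $\alpha\geq0$ with $\phi(s')-\alpha|s-s'|^2\leq\phi(s)+\epsilon/4$ for all $s,s'$ in the cube. For a sufficiently fine finite grid $\{s^k\}$, the function
\[
\tilde\phi(s)=\max_k\{\phi(s^k)-\alpha|s-s^k|^2\}+\epsilon/4
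\]
satisfies $\phi\leq\tilde\phi\leq\phi+\epsilon/2$. It has the form \eqref{eq:phi}, so Theorem \ref{theo:main} applies to it with accuracy $\epsilon/2$.\qed

\begin{remark}\label{rem:symmetry}
The proof of (a) uses only that $K(X)Z$ has real eigenvalues, which follows from the symmetry of $P_1$ and from $R+B^\top P_1B\succ0$. Hence (a) remains true for symmetric weights that are indefinite or vary along the horizon, as long as the MPC problem is strictly convex in the inputs.
\end{remark}

\section{Application to MPC tuning: complexity bounds}\label{sec:application}
We now apply Theorem \ref{theo:main} to two particular targets, and then show how the difficulty can be avoided.

\subsection{Local search}
\begin{coro}\label{coro:basins}
Suppose Assumption \ref{assu:model} holds with $m\geq12$. Let $d=\lfloor(m-4)/8\rfloor$, $\rho\geq2$ and $\delta\in(0,1]$. There are $T$ with $\norm{T-I}\leq\delta$ and a level $\bar\ell>0$ such that $\{X\in\W:\ell_T(X)\leq\bar\ell\}$ is a disjoint union of $2^d$ relatively open sets with the following properties. Each contains weights in $\Wd$ with loss at most $\bar\ell/\rho$. On all but one of them, the loss everywhere exceeds $\rho\inf_{\Wd}\ell_T$.
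\end{coro}
\emph{Proof:} Apply Theorem \ref{theo:main} with $q=1$, $\epsilon=1/(4\rho)$, $\alpha=\rho(d+1)+1$ and
\[
\phi(s)=\alpha(d-|s|^2)+\tfrac12\textstyle\sum_i(1-s_i).
\]
Put $\bar\ell=\sigma\rho(d+1)$. If some $s_i=0$ then $\phi(s)\geq\alpha$. By (a), no coordinate of $\xi(X)$ vanishes on the sublevel set, so the signs of $\xi(X)$ partition it into $2^d$ relatively open sets. For each vertex $s$ of the cube, (b) gives $\ell_T(\chi(s))\leq\sigma(d+1)=\bar\ell/\rho$. At $s=(1,\dots,1)$ it gives a loss of at most $\sigma\epsilon$. On every other piece $\phi(\xi(X))\geq1/2$, so the loss exceeds $\sigma/4=\rho\sigma\epsilon$.\qed

\medskip
A continuous descent path that starts in one of these $2^d-1$ spurious basins never leaves it. To leave from the bottom, a path must first raise the loss by a factor of $\rho$.

\subsection{Global search}
Call a sequence of models \emph{admissible} if the $m$-th model has $m$ inputs and satisfies Assumption \ref{assu:model}, its data $A,B,C,\Omega,P_0$ are rational and computable in time polynomial in $m$, and $\kappa$ is bounded by a polynomial in $m$. The decoupled lags of Section \ref{sec:setup} form such a sequence.

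\begin{coro}\label{coro:hard}
Fix an admissible sequence of models, a horizon, and an integer $k\geq1$. There is a constant $c'$ for which the following hold, with infima over either $\W$ or $\Wd$.
\begin{enumerate}[(I)]
\item Given $m$, a rational $T$ with $\norm{T-I}\leq m^{-k}$, and a rational $\sigma^2\geq m^{-c'}$, it is NP-hard to distinguish $\inf\ell_T\leq m^{-k}\sigma$ from $\inf\ell_T\geq\sigma$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomised algorithm, given such a $T$ and $\varepsilon>0$, runs in time polynomial in the input size and $1/\varepsilon$ and returns, with probability at least $1/2$, a rational $X\in\W$ with $f_T(X)\leq\inf f_T+\varepsilon$.
\item Let the plant have arbitrary rational matrices $(A',B')$ in place of $(A,BT)$, and let $f$ be its output variance. Then it is NP-hard to distinguish $\inf f\leq2f_0$ from $\inf f\geq m^kf_0$.
\end{enumerate}
\end{coro}
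\emph{Proof:} We use the classical encoding of Boolean variables by a concave quadratic \cite{sahni}. Take a 3-SAT formula with $d$ variables and $q-1$ clauses, each on three distinct variables. For a clause $\mathcal C$, let $\pm s_i$ carry the sign of the literal, and define
\[
\phi(s)=d-|s|^2+\max\Big\{0,\ \max_{\mathcal C}\Big(-1-\sum_{i\in\mathcal C}\pm s_i\Big)\Big\}.
\]
This function has the form \eqref{eq:phi}, is non-negative on the cube, and vanishes at any satisfying assignment. If the formula is unsatisfiable, then the signs of any $s$ in the cube violate some clause $\mathcal C$, and so
\[
\phi(s)\geq\sum_{i\in\mathcal C}(1-s_i^2+|s_i|)-1\geq2.
\]
Apply Theorem \ref{theo:main} to the model with $m=8d+2q+2$. In the satisfiable case some $X\in\Wd$ has $\ell_T(X)\leq\sigma\epsilon$. Otherwise every $X\in\W$ has $\ell_T(X)\geq\sigma$. Taking $\epsilon=\delta=m^{-k}$ and using (c) proves (I).

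For (II), run the algorithm with $\varepsilon=\sigma^2/2$ and accept if $f_T(X)<f_0+\sigma^2$. For rational weights this test takes polynomial time, since it needs only $H-1$ Riccati steps, a stability test and a Lyapunov equation. It never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $1/2$.

For (III), put $\mu=m^{-k}\kappa^{-12}$ and take $\epsilon=\mu^2$. Choose a rational $\beta$ with $1\leq\beta\sigma\mu\leq2$, and set $A'=A_0+\beta BK_0$ and $B'=\beta BT$. With $E=TK(X)-K_0$, the closed-loop matrix is $A_{\beta E}$, so $f=f_0+\calE(\beta E)^2$. We use Lemma \ref{lem:basic}(II) and (III) in both cases. If the formula is satisfiable, some $X\in\Wd$ has $\norm{\beta E}_F\leq2\kappa\mu$, and hence $\calE(\beta E)\leq3\kappa^3\mu$. If it is not, every $X$ satisfies either $\norm{E}>\kappa^{-8}/2$ or $\sigma\leq\frac32\kappa^2\norm{E}_F$. Then $\norm{E}_F\geq\sigma\kappa^{-9}$, and hence $\calE(\beta E)\geq\kappa^{-10}/\mu$. The claim follows because $\kappa^{-4}\leq f_0\leq\kappa^3$.\qed

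\medskip
Corollary \ref{coro:hard} explains the gap between the convex and non-convex bounds of \cite{maass}. Unless $\mathrm{NP}=\mathrm{RP}$, neither a better analysis nor a different search rule gives a polynomial-time global guarantee for \eqref{eq:problem}. The obstacle is not the black-box access, since the algorithm in (II) knows the plant. Nor is it the size of the search region: by Theorem \ref{theo:main}(c), the good weights and their inverses have polynomially bounded norms.

\begin{remark}
Inequalities \eqref{eq:lower} and \eqref{eq:upper} in Appendix \ref{app:main} show that (a) and (b) also hold with $\norm{K(X)-T^{-1}K_0}_0$ in place of $\ell_T(X)$. Thus finding the nearest LQR gain to a given gain is NP-hard, although exact matching is a semidefinite problem. For $A=B=C=\Omega=I$, the same inequalities show that the Frobenius distance from a matrix to the matrices with real spectrum is NP-hard to approximate within any factor polynomial in the dimension. That problem is treated by local methods in \cite{noferini}.
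\end{remark}

\subsection{Weights with a cross term}
Now let the stage cost be $z^\top Xz$ with $z=(x,u)$ and $X\in\S^{n+m}_{++}$, and let the terminal weight solve the corresponding Riccati equation. Every gain that stabilises the model is then optimal for some $X$ \cite{kreindler,zanon}. Combining this with the argument of \cite{fazel} gives the following contrast to Theorem \ref{theo:main}.

\begin{prop}\label{prop:cross}
Suppose Assumption \ref{assu:model} holds and $T$ is invertible. Every stationary point $X\in\S^{n+m}_{++}$ of $f_T$ with finite cost has $f_T(X)=f_0$. Such a point exists whenever $A-BT^{-1}K_0$ is Schur, and in particular for all $T$ near $I$.
\end{prop}
\emph{Proof:} The Riccati equation for $X$, with solution $P\succ0$ and gain $K$, is equivalent to
\begin{align}\label{eq:cross}
z^\top Xz=|u+Kx|_G^2+|x|_P^2-|Ax+Bu|_P^2\quad\text{for all }z
\end{align}
with some $G\succ0$. Keeping $P$ and $G$ fixed, \eqref{eq:cross} defines positive definite weights for every gain near $K$, smoothly in the gain. At a stationary $X$, the matrix $E=TK-K_0$ is therefore stationary for $\calE^2$.

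The gradient of $\calE^2$ is $2(\Gamma E-B^\top S_EA_E)\Sigma_E$, where $S_E=E^\top\Gamma E+A_E^\top S_EA_E$. Since $\Sigma_E\succ0$, stationarity gives $\Gamma E=B^\top S_EA_E$, and so $S_E=A_0^\top S_EA_E$. Both $A_0$ and $A_E$ are Schur, so iterating yields $S_E=0$ and $E=0$.

For existence, take $K=T^{-1}K_0$ and solve $P-(A-BK)^\top P(A-BK)=I$. The form \eqref{eq:cross} is positive definite when $G$ is a large multiple of $I$.\qed

\section{Conclusion}\label{sec:conclusion}
For unconstrained linear MPC with a regular model and many inputs, an arbitrarily small actuator error can give the tuning problem a prescribed landscape. The problem can have exponentially many spurious basins and is NP-hard to approximate, although the best gain for the plant is known in closed form. The cause is the real-spectrum condition imposed by symmetric weights without a cross term.

These are worst-case statements. The actuator errors are constructed, and the exponent in Theorem \ref{theo:main}(c) is large. A growing number of inputs is needed for this mechanism, since the limit problem \eqref{eq:limit} has only $m^2$ variables. The results do not cover diagonal weights, or plants with more inputs than outputs such as the engine in \cite{maass}. These cases, and the landscape of \eqref{eq:limit} for a random error, remain to be studied.

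\appendix

\section{Technical results}\label{app:technical}
Each lemma below has an integer size parameter $\Lambda\geq\kappa$; note that $m\leq n\leq\kappa$. A number or matrix is \emph{moderate} if its norm is at most $\Lambda^c$ for a universal constant $c$. We write $O(\eta)$ for a quantity of norm at most $\Lambda^c\eta$. A positive parameter is \emph{small} if it is at most $\Lambda^{-c}$, where the universal integer $c$ is large enough relative to the constants fixed before it. Replacing $\Lambda$ by a fixed power of itself does not change these notions.

Given $M$ and a small $\eta$, we set $T=(I-\eta M)^{-1}$ and write gains in the form
\begin{align}\label{eq:Delta}
K=T^{-1}K_0-\eta\Delta=K_0-\eta(MK_0+\Delta),\qquad\Delta\in\R^{m\times n}.
\end{align}
Since $K_0Z=I$,
\begin{align}\label{eq:KZ}
KZ=I-\eta(M+\Delta Z),\qquad TK-K_0=-\eta T\Delta.
\end{align}

\begin{lemma}\label{lem:local}
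Let $\norm{M}\leq\Lambda$, let $\eta$ be small, and let $K$ be given by \eqref{eq:Delta}. If at least one of $\norm{\Delta}_0$ and $\eta^{-1}\calE(TK-K_0)$ is at most $\Lambda$, then
\[
\eta^{-1}\calE(TK-K_0)=\norm{\Delta}_0+O(\eta).
\]
\end{lemma}
\emph{Proof:} We have $T^{\pm1}=I+O(\eta)$. In either case $\Delta$ is moderate, by Lemma \ref{lem:basic}(II) and \eqref{eq:KZ}. Hence $TK-K_0=O(\eta)$, and Lemma \ref{lem:basic}(III) gives $\eta^{-1}\calE(TK-K_0)=(1+O(\eta))\norm{T\Delta}_0=\norm{\Delta}_0+O(\eta)$.\qed

\medskip
The next lemma is a converse to Lemma \ref{lem:basic}(IV) near $K_0$. It is a quantitative discrete-time relative of the high-gain inverse design in \cite{fujii}.

\begin{lemma}\label{lem:realise}
Let $N\in\R^{m\times m}$ have $m$ distinct eigenvalues $\lambda_i\in[1/\Lambda,\Lambda]$, with spectral projectors $\Pi_i$ of norm at most $\Lambda$. Let $\eta$ be small, and let $K$ satisfy $KZ=I-\eta N$ and $\norm{K-K_0}\leq\eta\Lambda$. Then $K=K(X)$ for some $X=(P,Q,R)\in\Wd$ that depends continuously on $(N,K)$. The matrices $P,Q,R$ are moderate, $P\succeq Q\succeq I/4$, and $R\succeq(\eta/\Lambda)I$.
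\end{lemma}
\emph{Proof:} Let $\omega=1+2\norm{\Psi B}^2$, $G=m\omega\sum_i\Pi_i^\top\Pi_i$ and $L=I-\eta N$. Since $\sum_i\Pi_i=I$, the Cauchy--Schwarz inequality gives $G\succeq\omega I$. Since $\Pi_iN=\lambda_i\Pi_i$, the matrices $GN$, $GL$ and $GL^{-1}$ are symmetric and positive definite, and $GN\succeq I/\Lambda$.

Put $F=KA^{-1}$, $F_0=K_0A^{-1}$ and $J=I-BF_0$, so that $FB=L$, $JB=0$ and $JA=A_0$. Define
\[
R=\eta GN,\qquad P=F^\top GL^{-1}F+J^\top\Psi J,\qquad Q=P-A^\top PA+K^\top GK.
\]
These matrices are moderate and continuous in $(N,K)$, and $P\succeq0$. From $L^\top G=GL$ we get $B^\top P=GF$. Therefore $R+B^\top PB=G$ and $B^\top PA=GK$. It follows that $P$ is a fixed point of \eqref{eq:riccati}, that $P\succeq Q$, and that the gain \eqref{eq:gain} equals $K$.

It remains to bound $Q$ from below. Using $A_0^\top\Psi A_0=\Psi-I$,
\begin{align*}
Q&=F^\top GL^{-1}F+J^\top\Psi J-\Psi+I-K^\top G(L^{-1}-I)K\\
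&=F_0^\top GF_0+J^\top\Psi J-\Psi+I+O(\eta).
\end{align*}
For every $x$,
\[
|Jx|_\Psi^2-|x|_\Psi^2\geq-2x^\top\Psi BF_0x\geq-\tfrac12|x|^2-2\norm{\Psi B}^2|F_0x|^2.
\]
Since $G\succeq\omega I$, we conclude that $Q\succeq I/2+O(\eta)\succeq I/4$.\qed

\medskip
The last lemma is the key step. It builds a highly non-normal matrix whose eigenvalues respond, to leading order, only to the last row of a perturbation. Each of $p$ well-separated pairs of eigenvalues then tests one quadratic inequality. The perturbation tools that we use are standard \cite{stewart}.

\begin{lemma}\label{lem:gadget}
Let $m\geq2p+2$ and $\gamma\in[1/\Lambda,1]$. For $j=1,\dots,p$, let $a_j(Y)$ and $b_j(Y)$ be affine functions of the entries $Y_{m,2p+1},\dots,Y_{m,m-1}$ of $Y\in\R^{m\times m}$, with coefficients at most $\Lambda$ in absolute value. Put $g_j=a_j^2-b_j$. There is a moderate $M\in\R^{m\times m}$ such that the following hold whenever $\norm{Y}\leq\Lambda$.
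\begin{enumerate}[(I)]
\item If $M+Y$ has real spectrum, then $g_j(Y)>-\gamma$ for all $j$.
\item If $g_j(Y)\geq\gamma$ for all $j$, then $M+Y$ has $m$ distinct real eigenvalues. They are moderate and at least $1$, and their spectral projectors are moderate.
\end{enumerate}
For rational coefficients, $M$ is rational and computable in polynomial time.
\end{lemma}
\emph{Proof:} \emph{Construction.} Split the coordinates into $p$ blocks of size two followed by $m-2p$ blocks of size one. Let $D$ be the diagonal matrix equal to $jI$ on the $j$-th block, and put
\[
C_j(Y)=\begin{bmatrix}2a_j(Y)&-b_j(Y)\\1&0\end{bmatrix},\qquad\Phi_0=\diag{C_1(0),\dots,C_p(0),0,\dots,0}.
\]
The eigenvalues of $C_j(Y)$ are $a_j(Y)\pm\sqrt{g_j(Y)}$.

Let $y^\top$ consist of the first $m-1$ entries of the last row of $Y$. Define $U\in\R^{(m-1)\times(m-1)}$, supported in rows $2p+1,\dots,m-1$ and columns $1,\dots,2p$, by
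\[
[y^\top U]_{2j-1}=2(a_j(Y)-a_j(0)),\qquad[y^\top U]_{2j}=-(b_j(Y)-b_j(0)).
\]
Its support gives $U^2=0$. Let $r=\sum_{j\leq p}\e_{2j-1}\in\R^{m-1}$, let $\theta$ be a small negative integer power of $\Lambda$, and set
\[
V=\begin{bmatrix}U+\theta I&-(U+\theta I)r\\0&\theta^3\end{bmatrix},\qquad M=\theta^{-3}V(\theta^{-1}D+\Phi_0)V^{-1}.
\]
Direct multiplication verifies that
\[
\theta^3V^{-1}=\begin{bmatrix}\theta^2I-\theta U&r\\0&1\end{bmatrix}=\begin{bmatrix}r\\1\end{bmatrix}\e_m^\top+O(\theta).
\]
Consequently,
\[
\theta^3V^{-1}(M+Y)V=\theta^{-1}D+\Phi+O(\theta),\qquad\Phi\triangleq\Phi_0+\begin{bmatrix}r\\1\end{bmatrix}\begin{bmatrix}y^\top U&-y^\top Ur\end{bmatrix}.
\]
The matrix $\Phi$ is moderate and does not depend on $\theta$. Its block-diagonal part $\bar\Phi$ consists of $C_1(Y),\dots,C_p(Y)$ followed by real scalars.

\emph{Decoupling.} Let $S$ have blocks $S_{jk}=\theta\Phi_{jk}/(j-k)$ for $j\neq k$ and $S_{jj}=0$. Then $S=O(\theta)$ and $\theta^{-1}(DS-SD)=\Phi-\bar\Phi$, so
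\[
(I+S)(\theta^{-1}D+\Phi)-(\theta^{-1}D+\bar\Phi)(I+S)=S\Phi-\bar\Phi S=O(\theta).
\]
With $\tilde V=V(I+S)^{-1}$ and $N_0=\theta^{-1}D+\bar\Phi$, we obtain
\begin{align}\label{eq:similar}
\theta^3\tilde V^{-1}(M+Y)\tilde V=N_0+\Xi,\qquad\Xi=O(\theta),
\end{align}
where all matrices are real.

\emph{Locating the eigenvalues.} Let $\lambda$ be an eigenvalue of $N_0$ that belongs to a scalar block, or to a block $j$ with $|g_j(Y)|\geq\gamma$. We bound $(zI-N_0)^{-1}$ on the circle $|z-\lambda|=\sqrt\gamma/2$, block by block. If the block of $\lambda$ is scalar, its resolvent has norm $2/\sqrt\gamma$. If it has size two, its eigenvalues are at least $2\sqrt\gamma$ apart. The corresponding block of $zI-N_0$ then has determinant at least $\gamma/2$ in modulus and norm at most $2\|\bar\Phi\|+1$, so its inverse has norm at most $2(2\|\bar\Phi\|+1)/\gamma$. Every other block has resolvent of norm at most $1$, once $\theta^{-1}\geq2\|\bar\Phi\|+2$.

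Thus the resolvent has a moderate bound that does not depend on $\theta$. For small $\theta$, the Neumann series shows that the resolvent of $N_0+t\Xi$ exists on the circle for all $t\in[0,1]$, with at most twice this bound. The circle therefore encloses exactly one eigenvalue of $N_0+\Xi$, counted with multiplicity. Its spectral projector is the contour integral of the resolvent, and so is moderate.

If $g_j(Y)\leq-\gamma$, then $|\mathrm{Im}\,\lambda|\geq\sqrt\gamma$ for the eigenvalues of block $j$. The disc misses the real axis, which proves (I). If all $g_j(Y)\geq\gamma$, there are $m$ disjoint discs with real centres in $[2,2m/\theta]$. Each contains exactly one eigenvalue of a real matrix, and that eigenvalue must be real. Now that $\theta$ is fixed, $\theta^{-1}$, $\tilde V^{\pm1}$ and $M$ are moderate, and (II) follows from \eqref{eq:similar}. The formula for $M$ gives the last assertion.\qed

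\section{Proof of Theorem \ref{theo:limit}}\label{app:limit}
For $Y\in\R^{m\times m}$, the matrix $\Delta=Y\Theta Z^\top\Sigma_0^{-1}$ satisfies $\Delta Z=Y$. In the inner product of $\norm{\cdot}_0$, it is orthogonal to every $\Delta'$ with $\Delta'Z=0$. Hence
\begin{align}\label{eq:ls}
\min\{\norm{\Delta}_0^2:\Delta Z=Y\}=\trace{\Gamma Y\Theta Y^\top}.
\end{align}
Denote the right-hand side of \eqref{eq:limit} by $\varrho^2$.

Let $N$ have distinct positive eigenvalues, and let $\Delta$ attain \eqref{eq:ls} for $Y=N-M$. For all sufficiently small $\eta$, Lemma \ref{lem:realise} and \eqref{eq:KZ} show that the gain \eqref{eq:Delta} is produced by some $X\in\Wd$. By Lemma \ref{lem:local}, $\eta^{-1}\ell_{T_\eta}(X)\to\norm{\Delta}_0$. Such matrices $N$ are dense in $\calN$, as one sees by triangularising and perturbing the diagonal. Therefore $\limsup_{\eta\downarrow0}\eta^{-1}\inf_{\Wd}\ell_{T_\eta}\leq\varrho$.

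Conversely, let $X\in\W$ satisfy $\eta^{-1}\ell_{T_\eta}(X)\leq\varrho+1$, and write $K(X)$ as in \eqref{eq:Delta}. By Lemma \ref{lem:basic}(IV) and \eqref{eq:KZ}, $M+\Delta Z\in\calN$. So $\norm{\Delta}_0\geq\varrho$ by \eqref{eq:ls}, and Lemma \ref{lem:local} gives $\eta^{-1}\ell_{T_\eta}(X)\geq\varrho-O(\eta)$ uniformly in $X$. Therefore $\liminf_{\eta\downarrow0}\eta^{-1}\inf_{\W}\ell_{T_\eta}\geq\varrho$. Since $\Wd\subset\W$, both claims follow.\qed

\section{Proof of Theorem \ref{theo:main}}\label{app:main}
Let $\Lambda$ be as in (c), and put $p=3d+q$, so that $2p+2d+1\leq m-1$. We choose first $\tau$ and $\gamma$, then $M$, and finally $\eta$. The three scalars are negative integer powers of $\Lambda$. Each lemma of Appendix \ref{app:technical} is applied with a suitable fixed power of $\Lambda$ as its size parameter.

\emph{Step 1: coordinates.} For $\Delta\in\R^{m\times n}$ and $i=0,\dots,2d$, let $\omega_i(\Delta)=[\Delta Z]_{m,2p+1+i}$. Define
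\[
z=Z\e_{2p+1},\qquad\nu=(\e_m^\top\Gamma^{-1}\e_m)(z^\top\Sigma_0^{-1}z),\qquad\Delta_*=\nu^{-1}\Gamma^{-1}\e_mz^\top\Sigma_0^{-1},
\]
and $\norm{\Delta}_*=\sqrt\nu\norm{\Delta}_0$. Since $K_0z=\e_{2p+1}$, we have $|z|\geq1/\kappa$. Thus $\nu$, $1/\nu$ and $\Delta_*$ are moderate. Moreover, $\omega_0(\Delta)=\nu\,\trace{\Gamma\Delta\Sigma_0\Delta_*^\top}$ and $\omega_0(\Delta_*)=1$. Hence $\norm{\Delta_*}_*=1$ and $|\omega_0(\Delta)|\leq\norm{\Delta}_*$.

We attach to $\Delta$ the coordinates $h\in\R$ and $(\zeta,v)\in\R^d\times\R^d$ given by
\[
h=\omega_0(\Delta),\qquad(\zeta,v)_i=\tau^{-1}\big(\omega_i(\Delta)-\omega_i(\Delta_*)\,\omega_0(\Delta)\big),\quad i=1,\dots,2d.
\]
Let $\bar\zeta(\Delta)$ be the Euclidean projection of $\zeta$ onto $[-1,1]^d$. For $s\in[-1,1]^d$ put
\[
\Delta_s=\phi(s)\Delta_*+\tau\,\e_m\sum_{i=1}^d\big(s_i\e_{2p+1+i}+s_i^2\e_{2p+1+d+i}\big)^\top K_0.
\]
Since $K_0Z=I$, the coordinates of $\Delta_s$ are $h=\phi(s)$, $\zeta=s$ and $v_i=s_i^2$. Since $\phi(s)\geq0$, a small $\tau$ ensures that
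\begin{align}\label{eq:upper}
\norm{\Delta_s}_*\leq\phi(s)+\epsilon/2\qquad\text{for all }s\in[-1,1]^d.
\end{align}

\emph{Step 2: inequalities.} Let $g_1,\dots,g_p$ be the functions
\[
1\pm\zeta_i+\gamma,\qquad\zeta_i^2-v_i+\gamma,\qquad h-\psi_k(\zeta)+\alpha\textstyle\sum_{l=1}^dv_l+\gamma,
\]
for $i\leq d$ and $k\leq q$. As functions of $Y=\Delta Z$, they have the form required by Lemma \ref{lem:gadget}, with moderate coefficients. Here $a_j=\zeta_i$ in the second group and $a_j=0$ in the others. At $\Delta=\Delta_s$ all of them are at least $\gamma$.

Conversely, suppose that all of them exceed $-\gamma$. Then $|\zeta_i|<1+2\gamma$ and $v_i<\zeta_i^2+2\gamma$, and so $h>\phi(\zeta)-2\gamma(1+\alpha d)$. The function $\phi$ has a moderate Lipschitz constant on $[-3,3]^d$. For small $\gamma$ we therefore obtain $h\geq\phi(\bar\zeta(\Delta))-\epsilon/2$.

\emph{Step 3: the actuator error.} The number $\bar\phi=1+\max_{[-1,1]^d}\phi$ is moderate, and so is $\Delta Z$ whenever $\norm{\Delta}_*\leq\bar\phi$. Let $M$ be given by Lemma \ref{lem:gadget}, with a size parameter that covers all such $Y=\Delta Z$. We claim that
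\begin{align}\label{eq:lower}
M+\Delta Z\text{ has real spectrum}\quad\Longrightarrow\quad\norm{\Delta}_*\geq\phi(\bar\zeta(\Delta))-\epsilon/2.
\end{align}
This is immediate if $\norm{\Delta}_*>\bar\phi$. Otherwise it follows from Lemma \ref{lem:gadget}(I), Step 2, and $\norm{\Delta}_*\geq h$.

Set $T=(I-\eta M)^{-1}$ and $\sigma=\eta/\sqrt\nu$. For small $\eta$ we have $\norm{T-I}\leq\delta$ and $\sigma\leq1$. For $X\in\W$, define $\Delta(X)$ by \eqref{eq:Delta} with $K=K(X)$. Lemma \ref{lem:local} shows that, for small $\eta$,
\begin{align}\label{eq:transfer}
\min\{\sigma^{-1}\ell_T(X),\norm{\Delta(X)}_*\}\leq\bar\phi\quad\Longrightarrow\quad\big|\sigma^{-1}\ell_T(X)-\norm{\Delta(X)}_*\big|\leq\epsilon/2.
\end{align}

\emph{Step 4: proof of (a).} Let $\xi(X)=\bar\zeta(\Delta(X))$. This map is continuous because $K$ is continuous on $\W$. If $\sigma^{-1}\ell_T(X)>\bar\phi$, then (a) is immediate. Otherwise, note that $M+\Delta(X)Z$ has real spectrum by Lemma \ref{lem:basic}(IV) and \eqref{eq:KZ}. Then (a) follows from \eqref{eq:lower} and \eqref{eq:transfer}.

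\emph{Step 5: proof of (b).} Let $s\in[-1,1]^d$. By \eqref{eq:upper} we have $\norm{\Delta_s}_*\leq\bar\phi$, so Step 2 and Lemma \ref{lem:gadget}(II) apply to $N_s=M+\Delta_sZ$. The gain $K_s=K_0-\eta(MK_0+\Delta_s)$ satisfies $K_sZ=I-\eta N_s$. The bounds on the eigenvalues and projectors of $N_s$, and on $MK_0+\Delta_s$, are moderate and do not depend on $s$ or $\eta$. For small $\eta$, Lemma \ref{lem:realise} therefore gives weights $\chi(s)\in\Wd$, continuous in $s$, with $K(\chi(s))=K_s$. Thus $\Delta(\chi(s))=\Delta_s$ and $\xi(\chi(s))=s$. Then (b) follows from \eqref{eq:upper} and \eqref{eq:transfer}.

\emph{Step 6: proof of (c).} Every requirement on $\eta$ is met by one fixed negative power of $\Lambda$. Hence $1/\sigma$ is moderate, and by Lemma \ref{lem:realise} so are the weights in $\chi(s)$ and their inverses. For rational data, $\Sigma_0$ solves a rational linear system. The quantities $\nu$, $\Delta_*$, $M$, $T$ and $\sigma^2=\eta^2/\nu$ then result from a fixed number of rational matrix operations, which take polynomial time.\qed

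\end{document}
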